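\documentclass[11pt]{amsart}

\numberwithin{equation}{section}
\usepackage{amssymb,amsmath,amsthm,a4wide}

\newcommand{\mC}{\mathbb{C}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\mT}{\mathbb{T}}
\newcommand{\mZ}{\mathbb{Z}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\im}{Im}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{notation}[theorem]{Notation}

\begin{document}

\title[Controller order over Banach algebras]{The order of
multi-objective $H^\infty$ controllers over Banach algebras}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $R$ be a commutative complex unital semisimple Banach algebra with a
symmetric involution, whose maximal ideal space has covering dimension $d$.
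For one $H^\infty$ constraint, pointwise solvability by static full
information feedback is known to give a static solution over $R$. We show
that with three or more constraints, the same hypothesis on a system with
$n$ states guarantees a controller of order $nd$ over $R$, and no smaller
order. With two constraints and $n>d$, the worst-case order lies between
$(n-d)d$ and $nd$. Here the input and output dimensions are unrestricted,
and the norm bounds must be met without relaxation. An application to
spatially invariant systems on $\mZ^d$ is given.
\end{abstract}

\maketitle

\section{Introduction}

The multi-objective full information $H^\infty$ problem concerns a system
\begin{equation}\label{eq_system}
\begin{aligned}
x'(t)&=Ax(t)+Bu(t)+Ew(t),\\
z_j(t)&=C_jx(t)+D_{j1}u(t)+D_{j2}w(t)\qquad (1\le j\le k),
\end{aligned}
\end{equation}
with state $x(t)\in\mC^n$, control $u(t)\in\mC^m$, disturbance
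$w(t)\in\mC^\ell$, and $k$ vector outputs. A \emph{controller of order $N$}
has a state $\eta(t)\in\mC^N$, and is given by a matrix $\mathbf F$:
\begin{equation}\label{eq_controller}
\begin{bmatrix}\eta'(t)\\ u(t)\end{bmatrix}
=\mathbf F\begin{bmatrix}x(t)\\ \eta(t)\\ w(t)\end{bmatrix}.
\end{equation}
For $N=0$ this is a static feedback $u=Fx+Gw$. We call the controller
\emph{admissible} if all eigenvalues of the closed loop state matrix have
negative real part, and each of the $k$ closed loop transfer functions from
$w$ to $z_j$ has $H^\infty$ norm less than $1$.

For spatially invariant systems \cite{BamPagDah}, the matrices in
\eqref{eq_system} have entries in a commutative Banach algebra $R$, and one
wants $\mathbf F$ to have entries in $R$ too. Evaluating the data at a point
of the maximal ideal space gives an ordinary system, which we call a
\emph{frozen} system. For $k=1$, Sasane \cite{Sas} proved a result of which
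the following is the symmetric case. It extends the work of Curtain and
Sasane \cite{CurSas} on the linear quadratic problem.

\begin{theorem}[\cite{Sas}]\label{thm_sasane}
Let $R$ be a commutative unital complex semisimple Banach algebra with a
symmetric involution, and consider \eqref{eq_system} over $R$ with $k=1$.
Suppose that every frozen system has an admissible static feedback and is
regular, in the sense that $(A,B,C_1,D_{11})$ is left invertible, has no
invariant zeros on the imaginary axis, and $\ker D_{11}=\{0\}$. Then the
$H^\infty$ algebraic Riccati equation has a stabilizing, pointwise positive
semidefinite solution in $R^{n\times n}$.
\end{theorem}

The classical formulas \cite{Sto} turn this solution into a static feedback
over $R$ which is admissible for every frozen system. Nothing is assumed
about how the pointwise feedbacks fit together, and yet no controller states
are needed to pass to $R$. In this article we ask how much of this remains
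true for $k>1$. The answer is that states are needed, and that for $k\ge3$
their worst-case number is given by an exact formula involving the dimension
of the maximal ideal space.

Stabilization of parametrized families of systems has a long history; see
\cite{KamKha}, the survey \cite{Son}, and the recent article \cite{SchWir}.
For a single system, multi-objective problems are usually treated either
with a common Lyapunov function, which is conservative \cite{SchGahChi}, or
through the Youla parametrization, with controllers of increasing order
\cite{Sch}. In our question the frozen problems are \emph{assumed} to have
solutions of low order, so any increase is caused by the algebra. We know of
no earlier lower bound for this increase. The closest analogue known to us is
Vaserstein's formula for the stable rank of a ring of continuous functions in
terms of covering dimension \cite{Vas}.

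\begin{notation}
In what follows, $R$ is a commutative unital complex semisimple Banach
algebra, $M(R)$ is its maximal ideal space, and $\widehat x$ is the Gelfand
transform of $x\in R$. For matrices the transform is taken entrywise. We
assume that $R$ has a \emph{symmetric} involution $\cdot^\star$, that is,
$\widehat{x^\star}=\overline{\widehat x}$ for all $x\in R$. We write
$\dim M(R)\in\{0,1,\dots,\infty\}$ for the covering dimension. For a complex
square matrix $V$ with adjoint $V^*$, we put $\im V=(V-V^*)/(2i)$.
\end{notation}

\begin{definition}
A controller $\mathbf F$ with entries in $R$ is \emph{admissible} for a
system over $R$ if $\widehat{\mathbf F}(\varphi)$ is admissible for the
frozen system at every $\varphi\in M(R)$.

Consider all systems \eqref{eq_system} over $R$ with $n$ states and $k$
outputs, with $u,w,z_1,\dots,z_k$ of arbitrary finite dimensions, such that
every frozen system has an admissible controller of order $r$. We denote by
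$N_R(n,k,r)$ the supremum, over these systems, of the least order of an
admissible controller over $R$.
\end{definition}

By \cite[Proposition~1.7]{CurSas} and the compactness of $M(R)$, the
stability requirement in this definition is equivalent to exponential
stability of the closed loop in the norm of $R$. The main result is as
follows.

\begin{theorem}\label{main_theorem}
Let $d=\dim M(R)$, $n\ge1$ and $r\ge0$.
\begin{enumerate}
\item For every $k\ge1$, $\;N_R(n,k,r)\le r+(n+r)d$.
\item For every $k\ge3$,
$$
N_R(n,k,r)=r+(n+r)d.
$$
In particular, $N_R(n,k,0)=nd$.
\item $N_R(n,2,0)\ge(n-e)e$ for every integer $e$ with
$1\le e\le\min\{d,n-1\}$.
\end{enumerate}
The lower bounds remain valid if one only allows systems for which each
output is regular at every point, in the sense of Theorem~\ref{thm_sasane}.
\end{theorem}

Thus, in the worst case, the passage to $R$ multiplies the number of closed
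loop states by exactly $d+1$ when $k\ge 3$. Static feedback already fails for
$k=2$, provided that $d\ge1$ and $n\ge2$. We do not determine $N_R(n,2,0)$
exactly, but (1) and (3) give $N_R(n,2,0)/n\to d$ as $n\to\infty$.

The upper bound uses two familiar devices. One is the convex parametrization
of stabilizing feedbacks \cite{Boy}. The other is the splitting of the state
among several feedbacks, as in interpolation-based control \cite{Bac} and
compensator blending \cite{BlaColPel}. The main work is in the lower bounds,
which have two ingredients:
\begin{enumerate}
\item Two $H^\infty$ constraints can force certain stable transfer functions
to be almost real on the imaginary axis, and therefore almost constant. We
arrange that these constants are approximate residues of the closed loop at
prescribed poles. The poles are encoded in the outputs, so there can be many
more of them than the system has states.
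\item The dimension of $M(R)$ forces all these constants to be bounded away
from zero at some common point.
\end{enumerate}

Theorem~\ref{main_theorem} is proved in Section~\ref{Proof}.
Section~\ref{Applications} describes what it says about spatially invariant
systems.

\section{Proof of the main result}\label{Proof}

We use two classical facts from dimension theory, due to Ostrand and to
Hemmingsen respectively; see \cite[\S3.2 and \S1.6]{Eng}.

\begin{proposition}\label{prop_dim}
Let $M$ be a nonempty compact Hausdorff space, and let $d,e\ge0$ be integers.
\begin{enumerate}
\item If $\dim M\le d$ and $(O_\alpha)$ is a finite open cover of $M$, then
there are open sets $O_{j\alpha}\subset O_\alpha$ $(0\le j\le d)$ which
together cover $M$, and which are pairwise disjoint for each fixed $j$.
\item If $\dim M\ge e$, then there is an open cover $U_0,\dots,U_e$ of $M$
such that every open cover $U_0',\dots,U_e'$ with $U_j'\subset U_j$ satisfies
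$U_0'\cap\dots\cap U_e'\neq\emptyset$.
\end{enumerate}
\end{proposition}

The next lemma allows us to work with continuous functions on $M(R)$.

\begin{lemma}\label{lemma_approx}
Suppose that a system over $R$ has a controller of order $N$ with entries in
$C(M(R))$ which is admissible at every point. Then it has an admissible
controller of order $N$ over $R$.
\end{lemma}

\begin{proof}
For complex matrices of fixed sizes, admissibility is an open condition on
the system and the controller jointly. Since $M(R)$ is compact, it is
preserved by uniformly small changes of the controller. The Gelfand
transforms are dense in $C(M(R))$ by the Stone--Weierstrass theorem.
\end{proof}

\subsection{The upper bound}

\begin{proof}[Proof of Theorem~\ref{main_theorem}(1)]
We may assume that $d<\infty$. First let $r=0$. We suppress the Gelfand
transforms and the argument $\varphi$.

By openness and compactness, there are a finite open cover $(O_\alpha)$ of
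$M(R)$ and constant matrices $F_\alpha$, $G_\alpha$ and $Q_\alpha>0$ such
that on $O_\alpha$ the feedback $u=F_\alpha x+G_\alpha w$ is admissible and
\begin{equation}\label{eq_lyap}
(A+BF_\alpha)Q_\alpha+Q_\alpha(A+BF_\alpha)^*<0.
\end{equation}
Take $O_{j\alpha}$ from Proposition~\ref{prop_dim}(1), and a partition of
unity $(\chi_{j\alpha})_{j,\alpha}$ with
$\supp\chi_{j\alpha}\subset O_{j\alpha}$.

Fix $j$. The supports of the $\chi_{j\alpha}$ are pairwise disjoint, so the
open sets $O_\alpha\setminus\bigcup_{\beta\ne\alpha}\supp\chi_{j\beta}$ cover
$M(R)$. Let $(\theta_{j\alpha})_\alpha$ be a partition of unity subordinate
to them. Then $\theta_{j\alpha}=1$ on $\supp\chi_{j\alpha}$. Define
$$
F^j=\Big(\sum_\alpha\theta_{j\alpha}F_\alpha Q_\alpha\Big)
\Big(\sum_\alpha\theta_{j\alpha}Q_\alpha\Big)^{-1},\qquad
G^j=\sum_\alpha\chi_{j\alpha}G_\alpha,\qquad
\chi^j=\sum_\alpha\chi_{j\alpha}.
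$$
Averaging \eqref{eq_lyap} with the weights $\theta_{j\alpha}$ shows that
$A+BF^j$ is stable at every point of $M(R)$. Moreover, $F^j=F_\alpha$ on
$\supp\chi_{j\alpha}$.

Our controller has the states $\xi_1,\dots,\xi_d\in\mC^n$. With
$\xi_0:=x-\xi_1-\dots-\xi_d$, it is given by
$$
\xi_j'=(A+BF^j)\xi_j+(\chi^jE+BG^j)w\quad(1\le j\le d),\qquad
u=\sum_{j=0}^d(F^j\xi_j+G^jw).
$$
Subtracting from \eqref{eq_system}, we see that the differential equation
holds for $j=0$ as well. Hence the closed loop is stable. Each closed loop
transfer function equals $\sum_{j,\alpha}\chi_{j\alpha}T_\alpha$, where
$T_\alpha$ is the corresponding transfer function for the feedback
$(F_\alpha,G_\alpha)$. This is a convex combination of functions of norm less
than $1$. Lemma~\ref{lemma_approx} now gives an admissible controller of
order $nd$ over $R$.

For general $r$, enlarge the system by the equation $\eta'=\tilde u$ in
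$\mC^r$, where $\tilde u$ is a new control input. Controllers of order $N$
for the enlarged system are the same as controllers of order $N+r$ for the
original one. The case already proved gives the order $r+(n+r)d$.
\end{proof}

If $d=\infty$, the same construction, with one value of $j$ for each
$\alpha$, shows that each individual system still has an admissible
controller of finite order.

\subsection{The systems giving the lower bounds}

It is convenient to allow constraints of the form
\begin{equation}\label{eq_weight}
Z(s)^*Z(s)<\Gamma\qquad(s\in i\mR\cup\{\infty\}),
\end{equation}
where $Z$ is the transfer function from $w$ to an output $z$, and the
\emph{weight} $\Gamma>0$ is a constant matrix. This is no more general.
Indeed, if $\epsilon>0$ and $\epsilon^2\Gamma<I$, then \eqref{eq_weight} says
exactly that the transfer function to the output
$(\epsilon z,(I-\epsilon^2\Gamma)^{1/2}w)$ has norm less than $1$.

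Fix an integer $e$ with $0\le e\le d$. We treat two cases together.
\begin{itemize}
\item[(A)] There are three outputs, $r\ge0$, and we put $\nu=n$.
\item[(B)] There are two outputs, $r=0$, $1\le e\le n-1$, and we put
$\nu=n-e$.
\end{itemize}
The systems depend on a large parameter $K\ge2$.

Let $U_0,\dots,U_e$ be the cover of $M(R)$ from
Proposition~\ref{prop_dim}(2), and choose closed sets $H_j\subset U_j$ which
still cover $M(R)$. By Urysohn's lemma and the density of the Gelfand
transforms, there are $g_0,\dots,g_e\in R$ with
\begin{equation}\label{eq_g}
|\widehat{g_j}|\le K^{-2}\ \text{ on }H_j,\qquad
|\widehat{g_j}|\ge 1/2\ \text{ outside }U_j.
\end{equation}
Apart from these elements, all the data will be complex constants.

Let $\ell=(e+1)(r+1)$. The indices $a,c$ run through $\{0,\dots,\ell-1\}$.
Let $j(a)\in\{0,\dots,e\}$ be the remainder of $a$ modulo $e+1$. The set
$J_j=\{a:j(a)=j\}$ consists of $j$ and of $r$ indices larger than $e$. Let
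$\Pi_j$ be the projection of $\mC^\ell$ onto the coordinates in $J_j$. Define
$b_a\in\mC^\nu$ by
$$
b_a=(1,1,\dots,1)^\top\ \text{ if }a\le e,\qquad
b_a=(1,0,\dots,0)^\top\ \text{ if }a>e.
$$
Fix diagonal $\nu\times\nu$ matrices $\Lambda_a$, independent of $K$, whose
$\nu\ell$ diagonal entries are distinct real numbers larger than $1$.

The control input consists of $u_0\in\mC^\nu$, $v=(v_a)\in\mC^\ell$, and
vectors $y_a\in\mC^\nu$. The dynamics are
$$
x'=u_0,\qquad x\in\mC^\nu.
$$
In case (B) we add the $e$ scalar states
$$
\zeta_a'=-\zeta_a+w_a\qquad(1\le a\le e),
$$
so that there are $n$ states in both cases. The first two outputs, and their
weights, are
\begin{align*}
z_1&=\Big(\big(v_a-iKw_a\big)_a,\ \
K\big(b_av_a+y_a-K^{2a}(u_0+\Lambda_ax)\big)_a,\ \
K\big(g_{j(a)}v_a\big)_a,\ \ q\Big),\\
z_2&=\Big(\big(K^{-6a}(v_a+iKw_a)\big)_a,\ \ \big(K^{3-6a}y_a\big)_a\Big),\\
\Gamma_1&=(K^2+\gamma)I,\qquad
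\Gamma_2=(K^2+2)\Delta^{-2},\quad\text{where }\Delta=\diag(K^{6a}).
\end{align*}
The signal $q$ and the constant $\gamma$ depend on the case.

\smallskip
\noindent\emph{Case} (A). Here $q=0$ and $\gamma=2$. Let $\Pi$ be the
orthogonal projection onto the span of
$\mathbf 1=(1,\dots,1)^\top\in\mC^\ell$. The third output and its weight are
$$
z_3=K\Big(\big(v_a-v_{j(a)}\big)_{a>e},\ \ v_0+\dots+v_e-w_0\Big),\qquad
\Gamma_3=\Pi+K^4(I-\Pi).
$$

\smallskip
\noindent\emph{Case} (B). Here $\ell=e+1$. Let $S$ be the $\ell\times\ell$
matrix with $S_{a,a+1}=1$ and all other entries zero, and put
$$
\sigma_0=\|I+S\|,\qquad \sigma_1=\max_{0\le j\le e}\|I+S-\Pi_j\|.
$$
The nonnegative matrix $(I+S)^*(I+S)$ is irreducible. It dominates the
nonnegative matrix $(I+S-\Pi_j)^*(I+S-\Pi_j)$ entrywise, and strictly in the
position $(j,j)$. So $\sigma_1<\sigma_0$ by the Perron--Frobenius theorem.
Choose $\rho>0$ with
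\begin{equation}\label{eq_rho}
\rho^2\sigma_1^2+4<\rho^2\Big(\frac{\sigma_0+\sigma_1}2\Big)^2 .
\end{equation}
Put $\gamma=\rho^2\sigma_1^2+2$, and define $q\in\mC^\ell$ by
$$
q_a=\rho(w_a-v_a+w_{a+1}-2\zeta_{a+1})\quad(a<e),\qquad q_e=\rho(w_e-v_e).
$$

\smallskip
We call the resulting system $\Sigma_K$. From now on, the constants implied
by $O(\cdot)$ depend only on $n,r,e,\gamma,\rho$ and the $\Lambda_a$. They do
not depend on $K$, on $\varphi$, or on the controller. Unless a norm is
indicated, estimates for transfer functions are uniform on
$i\mR\cup\{\infty\}$.

Fix $\varphi\in M(R)$ and a stabilizing controller for the frozen system.
Let $V$ and $W$ be the transfer functions from $w$ to $v$ and to $q$. Let
$X_c$ and $Y_{ac}$ be those from $w_c$ to $x$ and to $y_a$. Put
$g=\diag(\widehat{g_{j(a)}}(\varphi))$, and let $L$ be the block matrix with
entries
\begin{equation}\label{eq_L}
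L_{ac}=b_aV_{ac}+Y_{ac}-K^{2a}(sI+\Lambda_a)X_c .
\end{equation}
Since $(V-iKI)^*(V-iKI)=V^*V-2K\im V+K^2I$, the first constraint reads
\begin{equation}\label{eq_C1}
V^*V+K^2L^*L+K^2(gV)^*(gV)+W^*W<\gamma I+2K\im V .
\end{equation}
After multiplication by $\Delta$ on both sides, the second one reads
\begin{equation}\label{eq_C2}
\widetilde V^*\widetilde V+\widetilde Y^*\widetilde Y<2I-2K\im\widetilde V,
\qquad
\widetilde V_{ac}=K^{6(c-a)}V_{ac},\quad
\widetilde Y_{ac}=K^{3+6(c-a)}Y_{ac}.
\end{equation}
In case (B) we have
\begin{equation}\label{eq_W}
W=\rho(I-V+\tau S),\qquad \tau(s)=\frac{s-1}{s+1}.
\end{equation}
On the imaginary axis, the matrix $\Theta=\diag(\tau^{-a})$ is unitary and
$\Theta^*(\tau S)\Theta=S$.

\begin{lemma}\label{lemma_local}
For all large $K$ and each $j\in\{0,\dots,e\}$, there is a constant
controller of order $r$ which is admissible for $\Sigma_K$ at every point of
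$H_j$.
\end{lemma}

\begin{proof}
We produce signals $\xi_c\in\mC^\nu$, $c\in J_j$, with sum $x$ and with
\begin{equation}\label{eq_xi}
\xi_c'=-\Lambda_c\xi_c+K^{-2c}b_cw_c .
\end{equation}
For each of the $r$ indices $c\in J_j\setminus\{j\}$, the vector $b_c$ is an
eigenvector of $\Lambda_c$. So \eqref{eq_xi} can be realized with
$\xi_c\in\mC b_c$, using one scalar controller state. Define
$\xi_j=x-\sum_{c\in J_j\setminus\{j\}}\xi_c$, and let $u_0$ be the sum of the
right hand sides of \eqref{eq_xi} over all $c\in J_j$. Then \eqref{eq_xi}
holds for $c=j$ too, and the closed loop is stable. The remaining inputs are
$$
v=\Pi_jw,\qquad
y_a=K^{2a}\sum_{c\in J_j,\ c<a}(\xi_c'+\Lambda_a\xi_c),
$$
where $\xi_c'$ stands for the right hand side of \eqref{eq_xi}. This is a
controller of the form \eqref{eq_controller} and of order $r$.

We have $V=\widetilde V=\Pi_j$. The columns of $L$ and $Y$ with index outside
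$J_j$ vanish. For $c\in J_j$, the functions
$m_{ac}=(sI+\Lambda_a)(sI+\Lambda_c)^{-1}b_c$ are $O(1)$, and $m_{cc}=b_c$.
Thus
$$
Y_{ac}=\begin{cases}K^{2(a-c)}m_{ac}&\text{if }a>c,\\
0&\text{if }a\le c,\end{cases}
\qquad
L_{ac}=\begin{cases}0&\text{if }a\ge c,\\
-K^{2(a-c)}m_{ac}&\text{if }a<c.\end{cases}
$$
Hence $KL$ and $\widetilde Y$ are $O(K^{-1})$. By \eqref{eq_g}, so is $KgV$
when $\varphi\in H_j$. In case (B), conjugation of \eqref{eq_W} by $\Theta$
gives $\|W\|\le\rho\sigma_1$. So $W^*W\le(\gamma-2)I$ in both cases. As
$\im\Pi_j=0$, the inequalities \eqref{eq_C1} and \eqref{eq_C2} hold for large
$K$.

In case (A), the transfer function $Z_3$ to $z_3$ satisfies $Z_3\mathbf 1=0$
and $Z_3=O(K)$. Therefore $Z_3^*Z_3\le O(K^2)(I-\Pi)<\Gamma_3$ for large $K$.
\end{proof}

We now show that the constraints leave very little freedom. Let $\mu$ be the
probability measure $d\omega/(\pi(1+\omega^2))$ on the axis $s=i\omega$, and
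let $\|\cdot\|_2$ be the norm of $L^2(\mu)$. By the Poisson formula,
\begin{equation}\label{eq_poisson}
\int f\,d\mu=f(1)
\end{equation}
for every stable proper rational function $f$.

\begin{lemma}\label{lemma_rigid}
There is a $\delta>0$ such that the following holds for all large $K$. Let
$\varphi\in M(R)$, take an admissible controller of any order for $\Sigma_K$
at $\varphi$, and put $t_c=V_{cc}(1)$. Then:
\begin{enumerate}
\item $t_c=O(1)$ and
$\|K^{2c}X_c-t_c(sI+\Lambda_c)^{-1}b_c\|_2=O(K^{-1})$ for all $c$;
\item if $j\le e$ and $\varphi\notin U_j$, then $|t_j|\le\delta$;
\item $|t_j|>\delta$ for some $j\le e$, and $t_c=t_{j(c)}+O(K^{-1})$ for all
$c$.
\end{enumerate}
\end{lemma}

\begin{proof}
The left hand sides of \eqref{eq_C1} and \eqref{eq_C2} are positive
semidefinite, and $\widetilde V_{cc}=V_{cc}$. Looking at diagonal entries, we
obtain
\begin{equation}\label{eq_pin}
-\gamma<2K\im V_{cc}<2 .
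\end{equation}
When we add the traces of \eqref{eq_C1} and \eqref{eq_C2}, the imaginary
parts cancel. So $V$, $KL$, $KgV$, $\widetilde V$ and $\widetilde Y$ are all
$O(1)$. In particular,
\begin{equation}\label{eq_small}
L_{cc},\ Y_{cc},\ \widehat{g_{j(c)}}(\varphi)V_{cc}=O(K^{-1}),\qquad
V_{ac}=O(K^{-6})\quad(a<c).
\end{equation}
The matrix $\gamma I+2K\im V$ is positive definite by \eqref{eq_C1}, and its
diagonal is bounded by \eqref{eq_pin}. Hence all its entries are $O(1)$.
Together with \eqref{eq_small}, this gives $V_{ac}=O(K^{-1})$ for $a>c$.

By \eqref{eq_poisson}, $t_c=O(1)$ and $\im t_c=O(K^{-1})$. The function
$f=V_{cc}-t_c$ satisfies $\int f^2d\mu=f(1)^2=0$. Taking real parts, we get
$\|f\|_2^2=2\|\im f\|_2^2=O(K^{-2})$. We have shown that
\begin{equation}\label{eq_const}
\|V-\diag(t_c)\|_2=O(K^{-1}).
\end{equation}
By \eqref{eq_L},
$$
K^{2c}X_c=(sI+\Lambda_c)^{-1}(b_cV_{cc}+Y_{cc}-L_{cc}),
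$$
so (1) follows from \eqref{eq_small} and \eqref{eq_const}. If
$\varphi\notin U_j$, then \eqref{eq_g} and \eqref{eq_small} give
$t_j=O(K^{-1})$. This proves (2) for any fixed $\delta>0$ and large $K$. It
remains to prove (3).

\smallskip
\noindent\emph{Case} (A). The third constraint gives
$\|Z_3\mathbf 1\|^2<\mathbf 1^*\Gamma_3\mathbf 1=\ell$ on the axis. In view
of \eqref{eq_const},
$$
t_c-t_{j(c)}=O(K^{-1}),\qquad t_0+\dots+t_e=1+O(K^{-1}).
$$
So we can take $\delta=1/(2e+2)$.

\smallskip
\noindent\emph{Case} (B). Here $j(c)=c$, so only the first assertion needs
proof. Choose a real unit vector $h$ with $\|(I+S)h\|=\sigma_0$, and put
$\psi=\Theta h$. On the axis,
$$
\psi^*V\psi=\sum_{a,c}h_ah_c\,\tau^{a-c}V_{ac}.
$$
The terms with $a>c$ are stable and vanish at $s=1$, so their integrals
against $\mu$ are zero. The terms with $a<c$ are $O(K^{-6})$. Using
\eqref{eq_pin} for the diagonal terms, we find
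$$
2K\int\psi^*(\im V)\psi\,d\mu\le2+O(K^{-5}).
$$
Now \eqref{eq_C1} gives
$\|W\psi\|_2^2\le\gamma+2+O(K^{-5})=\rho^2\sigma_1^2+4+O(K^{-5})$. By
\eqref{eq_rho}, we get $\|W\psi\|_2\le\rho(\sigma_0+\sigma_1)/2$ for large
$K$.

On the other hand, $(I+\tau S)\psi=\Theta(I+S)h$ has length $\sigma_0$ at
every point of the axis. So \eqref{eq_W} and \eqref{eq_const} give
$$
\|W\psi\|_2\ge\rho\Big(\sigma_0-\max_j|t_j|\Big)-O(K^{-1}).
$$
Hence $\max_j|t_j|\ge(\sigma_0-\sigma_1)/2-O(K^{-1})$, and we can take
$\delta=(\sigma_0-\sigma_1)/4$.
\end{proof}

\subsection{Counting the closed loop poles}

\begin{proof}[Proof of Theorem~\ref{main_theorem}(2) and (3)]
By Lemma~\ref{lemma_local}, for large $K$ every frozen system of $\Sigma_K$
has an admissible controller of order $r$. Fix $N$. Suppose that, for a
sequence of values $K\to\infty$, the system $\Sigma_K$ has a controller of
order at most $N$ with entries in $C(M(R))$ which is admissible at every
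point.

For each such $K$, the numbers $t_c$ of Lemma~\ref{lemma_rigid} are
continuous functions of $\varphi$. For large $K$, that lemma shows that the
open sets
$$
U_j'=\{\varphi\in M(R):|t_j(\varphi)|>\delta\}\qquad(0\le j\le e)
$$
cover $M(R)$ and satisfy $U_j'\subset U_j$. By the choice of the $U_j$, they
have a common point $\varphi_K$. By Lemma~\ref{lemma_rigid}(3),
$|t_c(\varphi_K)|\ge\delta/2$ for all $c$, if $K$ is large.

We now work at $\varphi_K$. Let $p_K$ be the characteristic polynomial of the
closed loop state matrix, scaled so that its vector of coefficients has
length $1$. Its degree is at most $n+N$. Passing to a subsequence, we may
assume that
$$
p_K\to p\neq0,\qquad t_c(\varphi_K)\to t_c^\infty\ne0\quad\text{for all }c.
$$
By Lemma~\ref{lemma_rigid}(1), $K^{2c}X_c$ converges to
$t_c^\infty(sI+\Lambda_c)^{-1}b_c$ in $L^2(\mu)$. By the Poisson formula it
also converges pointwise in the open right half plane. The entries of
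$p_KK^{2c}X_c$ are polynomials of degree at most $n+N$. Hence the entries of
the limit
$$
t_c^\infty\,p(s)\,(sI+\Lambda_c)^{-1}b_c
$$
are polynomials too. So $p(-\lambda)=0$ whenever $\lambda$ is a diagonal
entry of some $\Lambda_c$ in a position where $b_c$ is nonzero. This gives
$(e+1)(\nu+r)$ distinct zeros of $p$, none of them equal to $-1$.

In case (A) we conclude that $n+N\ge(e+1)(n+r)$, that is,
$$
N\ge r+(n+r)e.
$$
In case (B), the states $\zeta_a$ are not influenced by any other state. So
$(s+1)^e$ divides every $p_K$, and hence $p$. Thus $n+N\ge(e+1)(n-e)+e$, that
is,
$$
N\ge(n-e)e.
$$
Consequently, for all sufficiently large $K$, the system $\Sigma_K$ has no
continuous admissible controller of order below the respective bound, and in
particular none over $R$. Case (B) gives (3). Case (A), with $e=d$, or with
$e$ arbitrarily large if $d=\infty$, gives (2) for $k=3$. For $k>3$ we repeat
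one of the outputs.

Finally, fix such a $K$ and write the constraints in unweighted form. Append
to each output $\epsilon$ times the whole state and the whole control input.
Every output is then regular, because its system matrix has full column rank
for all $s\in\mC$ and its control feedthrough is injective. The constraints
have only become stronger, so the lower bounds persist. Since the $H_j$ are
compact, the controllers of Lemma~\ref{lemma_local} remain admissible for
small $\epsilon>0$. This completes the proof.
\end{proof}

We note why nothing similar happens for $k=1$, even without regularity. By
the strict bounded real lemma \cite{Boy}, a static feedback $(F,G)$ is
admissible if and only if there is a $Q>0$ for which $(Q,FQ,G)$ satisfies a
strict linear matrix inequality. Local solutions can be joined by a partition
of unity, so $N_R(n,1,0)=0$ by Lemma~\ref{lemma_approx}.

Applying this to the single output $k^{-1/2}(z_1,\dots,z_k)$ shows that, when
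$r=0$, some static feedback over $R$ makes all $k$ norms less than $\sqrt k$.
Theorem~\ref{main_theorem} is about meeting the prescribed bounds themselves.
It does not assert a fixed loss of performance for controllers of lower
order.

\section{Application to spatially invariant systems}\label{Applications}

Consider an array of identical subsystems indexed by $\mZ^d$, so that the
coefficients in \eqref{eq_system} and \eqref{eq_controller} are convolution
operators on $\ell^2(\mZ^d)$. The Fourier transform turns them into matrix
functions on $\mT^d$, and the order of a controller is its number of states
per site. We call a controller admissible if the closed loop is exponentially
stable on $\ell^2$, and the induced $L^2$ gain from $w$ to each $z_j$ is less
than $1$. For continuous symbols, this is the same as admissibility at every
point of $\mT^d$; see \cite{BamPagDah}.

A basic form of spatial decay is absolute summability of the convolution
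kernels. It means that the symbols lie in the Wiener algebra of $\mT^d$. This
algebra is symmetric, and its maximal ideal space $\mT^d$ has dimension $d$.

\begin{corollary}
Let $n,d\ge1$. There is a spatially invariant system on $\mZ^d$ with $n$
states per site, three vector outputs and finitely supported complex kernels,
such that:
\begin{enumerate}
\item some static convolution feedback, bounded on $\ell^2$, is admissible;
\item every admissible spatially invariant controller with absolutely
summable kernels has at least $nd$ states per site;
\item some admissible spatially invariant controller with finitely supported
kernels has exactly $nd$ states per site.
\end{enumerate}
\end{corollary}

\begin{proof}
Take $\Sigma_K$ in case (A), with $r=0$, $e=d$ and $K$ large. The $g_j$ in
\eqref{eq_g} can be chosen to be trigonometric polynomials.

For (1), partition $\mT^d$ into Borel sets contained in the $H_j$, and use on
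each of them the corresponding feedback from Lemma~\ref{lemma_local}. The
resulting symbol is bounded. The stability and norm estimates are uniform,
because the $H_j$ are compact. Assertion (2) is the lower bound proved above.
For (3), use the construction for Theorem~\ref{main_theorem}(1), and
approximate by trigonometric polynomials in Lemma~\ref{lemma_approx}.
\end{proof}

Assertions (2) and (3) carry over to every weighted Wiener algebra which
contains the trigonometric polynomials and is contained in the unweighted
one, such as those of \cite[Example~4.1]{CurSas} for $d=1$. With one
$H^\infty$ constraint, spatial decay of the gains costs no controller states.
With three, a design which is static at each spatial frequency can need $nd$
states per site to achieve it, and never needs more.

\end{document}
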